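\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, booktabs, hyperref, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Near-Optimal Sparse Consistency for Unbounded Density Ratios under Heavy Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, when the signed support of an unbounded log-linear density ratio can be recovered from two heavily contaminated datasets.
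Suppose that $k$ of $d$ parameters are active, each dataset has at least $n$ inliers, the contamination ratio is $\varepsilon$, and the outliers have weighted size $\nu$.
Nagumo and Fujisawa proved sparse consistency when $n\gtrsim k^3\log d$, the product $k^{3/2}\varepsilon\nu$ is small, and the active parameters exceed a multiple of $\sqrt{k\log d/n}+\sqrt k\varepsilon\nu$.
We cut off their weight function and attach a random complex multiplier to each observation.
The required sample size becomes nearly linear in $k$.
The required signal becomes $\sqrt{\log d/n}+\sqrt k\varepsilon\nu\,\one\{\nu\gtrsim 1/(k\log k)\}$, up to a factor of order at most $\log k$.
In particular, outliers below the level $1/(k\log k)$ contribute no error, even when they are the majority.
A lower bound shows that both terms are necessary and that this level has the right order.
The estimator is combinatorial in general.
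We give polynomial-time versions under a restricted eigenvalue condition, and under incoherence in a range that contains that of the earlier theorem.
\end{abstract}

\section{Introduction}

Density ratio estimation (DRE) compares two distributions by fitting the quotient of their densities \cite{sugiyama}.
When the logarithm of the quotient is a sparse combination of features, its support tells us which interactions differ between two Markov networks \cite{liu}.
The fit is sensitive to outliers and to regions where the quotient is large.
Weighted DRE \cite{nf24} controls both through a weight function.
It tolerates a large proportion of outliers as long as their weights are small, in the spirit of \cite{fe}.

Several non-asymptotic results are available for $k$ active parameters among $d$.
For clean data, Liu et al.\ \cite{liu} obtained support recovery from order $k^2\log d$ observations, under tail conditions on the ratio and incoherence of the sample Hessian.
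Fazayeli and Banerjee \cite{fb} bounded the Euclidean error for Ising models.
Kim, Liu and Kolar \cite{kim} debiased single coordinates, using sparsity of the inverse Hessian.
The closest result to ours is the main theorem of Nagumo and Fujisawa \cite{nf}, which covers unbounded ratios and heavy contamination under population-level assumptions.

That theorem leaves two questions.
The first concerns the number of inliers.
It requires $n\gtrsim k^3\log d$, and its signal condition is $\sqrt k$ times the noise level of one coordinate.
Part of this loss is due to $\ell_1$ shrinkage, which reweighted or nonconvex penalties remove \cite{zhang,lw}.
Another part is due to nonlinearity.
Even with known support, the root of an estimating equation in $k$ unknowns can have bias of order $k/n$, which dominates the noise when $n\ll k^2$ \cite{portnoy,lin}.
The jackknife lowers this barrier to $k^{3/2}$ under tail conditions in all directions \cite{lin}, whereas the assumptions on the weight bound the features only coordinatewise.

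The second question concerns the outliers.
The error bound of \cite{nf} contains a term $\sqrt k\varepsilon\nu$ that does not decrease with $n$, and no lower bound is given for it.

We answer both questions up to logarithmic factors, as summarized in Table \ref{tab}.
Our estimator multiplies each observation by a complex random number that has mean one and whose higher powers have mean zero.
This cancels the nonlinear bias at all orders.
The use of complex noise to remove bias goes back to Stefanski \cite{stef,ns} for Gaussian measurement error.
Its effect here is to delete the diagonal terms of a von Mises expansion, as higher-order influence functions do \cite{robins}.
The outliers exhibit a transition at $\nu\asymp1/(k\log k)$.
Above this level the term $\sqrt k\varepsilon\nu$ is unavoidable, and below it the term disappears.
For fixed $\varepsilon>0$, the whole range treated in \cite{nf} lies below the transition.

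\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Sample size & Other condition & Smallest active parameter\\
\midrule
\cite{nf} & $k^3\log d$ & $k^{3/2}\varepsilon\nu$ small & $\sqrt{k\log d/n}+\sqrt k\varepsilon\nu$\\
Theorem \ref{main} & $k\log^6(ek)\log(dN)$ & none & $L(\sqrt{\log d/n}+\sqrt k\varepsilon\nu_*)$\\
Necessary (Theorem \ref{lower}) & $k\log(d-k)$ & & $\sqrt{\log (d-k)/n}+\sqrt k\varepsilon\nu_*$\\
\bottomrule
\end{tabular}
\caption{Conditions for sign recovery, up to constants. Here $N$ is the total number of observations and $\nu_*=\nu\one\{\nu\gtrsim1/(k\log k)\}$. The factor $L$ is $O(\log k)$ always, and $O(1)$ in the range of \cite{nf}.}
\label{tab}
\end{table}

Section \ref{sec dre} defines the estimator.
Section \ref{sec analysis} states the assumptions, the main theorem, the lower bound and the computational results.
Section \ref{sec proof} derives the main theorem from three propositions, and the appendices contain all remaining proofs.

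\section{Density Ratio Estimation}
\label{sec dre}

\subsection{Weighted DRE}

Let $h:\R^m\to\R^d$ be a feature map and put $\phi=(1,h)$, with coordinates indexed by $0,\dots,d$.
The ratio of a reference density to a target density is modelled by $\exp(\beta^T\phi(x))$, where $\beta=(\beta_0,\theta)$ and $\theta$ lies in a compact convex set $\Theta$.
Given reference data $y_1,\dots,y_{n_p}$, target data $x_1,\dots,x_{n_q}$ and a weight function $w>0$, Weighted DRE minimizes
\begin{equation}\label{wdre}
\frac1{n_q}\sum_i w(x_i)e^{\beta^T\phi(x_i)}-\frac1{n_p}\sum_i w(y_i)\beta^T\phi(y_i)+\lambda\|\theta\|_1 .
\end{equation}
Eliminating $\beta_0$ gives the form studied in \cite{nf}.

\subsection{Multiplier DRE}

Our estimator, which we call Multiplier DRE, uses a sparsity bound $k$ and tuning parameters $B,\tau,R,\lambda,\lambda'$.
First we cut off the weight.
Let $\underline z(x)$ and $\overline z(x)$ be the minimum and maximum of $\theta^Th(x)$ over $\Theta$.
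Put $w_0=w\one_{\X_0}$, where
\begin{equation}\label{cut}
\X_0=\big\{x:\ \|\phi\|_\infty\le B,\quad \overline z-\underline z\le B,\quad w\|\phi\|_\infty>\tau,\quad e^{\overline z}w\|\phi\|_\infty^2>\tau\big\}.
\end{equation}

Next we introduce the multipliers.
Let $\xi=2e^{\mathrm i\psi}$, where $\psi$ has density $(1+\cos\psi)/(2\pi)$ on $[-\pi,\pi]$.
Then $\E\xi=1$ and $\E\xi^j=0$ for $j\ge2$.
Hence every function $U$ holomorphic on a neighbourhood of $\{|z|\le2\}$ satisfies
\begin{equation}\label{mean}
\E U(\xi)=U(0)+U'(0).
\end{equation}
Draw independent copies $\xi_i,\xi_i'$ of $\xi$, independently of the data, and define for $\beta\in\CC^{d+1}$
\[
F(\beta)=\frac1{n_q}\sum_i\xi_iw_0(x_i)e^{\beta^T\phi(x_i)}\phi(x_i)-\frac1{n_p}\sum_i\xi_i'w_0(y_i)\phi(y_i).
\]
Let $\K$ be the convex set of all $\beta\in\CC^{d+1}$ such that $\|\beta\|_1\le R\sqrt k$ and, for every $x_i\in\X_0$,
\[
\underline z(x_i)-R\le\re\beta^T\phi(x_i)\le\overline z(x_i)+R,\qquad|\im\beta^T\phi(x_i)|\le1/100 .
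\]

Finally we select an approximate root.
Write $T(\beta)=\{t\ge1:\beta_t\ne0\}$.
Call $\beta\in\K$ a \emph{candidate} if
\[
\|F(\beta)\|_\infty\le\lambda\qquad\text{and}\qquad|F_t(\beta)|\le\lambda'\quad\text{for all }t\in\{0\}\cup T(\beta).
\]
The first constraint is that of the Dantzig selector \cite{ct}.
Two candidates are compared by the mass that each puts outside the support of the other.
We choose any candidate $\hat\beta$ with
\begin{equation}\label{rule}
\|\hat\beta_{T(\hat\beta)\setminus T(\beta)}\|_1\le\|\beta_{T(\beta)\setminus T(\hat\beta)}\|_1\quad\text{for every candidate }\beta,
\end{equation}
and return $\hat\theta=\re\hat\beta_{1:d}$.
If there is no such candidate, we return $0$.

\section{Non-asymptotic Analysis of Multiplier DRE}
\label{sec analysis}

\subsection{Problem Setting}

The true densities satisfy $p^*=C^*e^{\theta^{*T}h}q^*$ with $\theta^*\in\Theta$.
The reference dataset has $(1-\varepsilon_p)n_p$ inliers from $p^*$, and the target dataset has $(1-\varepsilon_q)n_q$ inliers from $q^*$, all independent.
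The remaining points are outliers.
They are arbitrary but independent of the inliers, and we condition on them.
Let $n$ be the smaller number of inliers and let $N=n_p+n_q$.

The active set is $S=\{t:\theta_t^*\ne0\}$, with $1\le|S|\le k\le d$ and $d\ge2$.
Put $S^c=\{1,\dots,d\}\setminus S$, $\bar S=S\cup\{0\}$ and $\theta_{\min}=\min_{t\in S}|\theta_t^*|$.
The weighted Fisher information is
\[
\I=\E_{p^*}[w(h-\bar h)(h-\bar h)^T],\qquad\bar h=\E_{p^*}[wh]/\E_{p^*}[w].
\]

\textit{Notation.}
We write $\langle u,v\rangle=\re\sum_tu_t\overline{v_t}$ and $\|v\|_A^2=\langle Av,v\rangle$.
For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\|\cdot\|_{\max}$ is the largest absolute entry.
Positive constants $c,C$ may change between occurrences.
They depend only on $D_{\max},W_{\min},E_{\min},\rho,\bar\varepsilon,\lambda_{\min}$ and $\alpha$, introduced below.

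\subsection{Assumptions for Boundedness}

\begin{assumption}[Boundedness with Weight Function]\label{a1}
For all $x$ and all $\theta\in\Theta$,
\[
w\|\phi\|_\infty\le D_{\max},\quad e^{\theta^Th}w\|\phi\|_\infty^2\le D_{\max},\quad\E_{p^*}[w]\ge W_{\min}>0,\quad\E_{q^*}[e^{\theta^Th}w]\ge E_{\min}>0.
\]
\end{assumption}

This follows from Assumptions 3.1--3.3 of \cite{nf}, whose bound on products of three features is not needed.
Both the ratio and the features may be unbounded.

\begin{assumption}[Interior Point]\label{a2}
For some $\rho\in(0,1]$, the set $\Theta$ contains $\theta^*\pm\rho e_t$ for every $t$, and $\theta^*-\rho(\theta-\theta^*)$ for every $\theta\in\Theta$.
\end{assumption}

Such a $\rho$ exists exactly when $\theta^*$ is an interior point of $\Theta$, which is assumed in \cite{nf}.
That paper does not quantify the distance from the boundary.
We do, and all our comparisons treat $\rho$ as a constant.
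For example, $\rho=1/3$ works if $\Theta$ is symmetric, contains the unit $\ell_1$ ball, and contains $2\theta^*$.

\subsection{Assumption for Robustness}

\begin{assumption}[Outliers]\label{a3}
We have $\max\{\varepsilon_p,\varepsilon_q\}\le\varepsilon\le\bar\varepsilon<1$.
Each reference outlier satisfies $w\|\phi\|_\infty\le\nu$, and each target outlier satisfies $e^{\overline z}w\|\phi\|_\infty^2\le\nu$.
\end{assumption}

The quantity $\nu$ of \cite{nf} has this property.
We do not assume that $k^{3/2}\varepsilon\nu$ is small, and $\bar\varepsilon$ may exceed $1/2$.

\subsection{Assumption for Sparse Estimation}

\begin{assumption}[Null Space Assumption]\label{a4}
The smallest eigenvalue of $\I_{SS}$ is at least $\lambda_{\min}>0$.
For some $\alpha\in(0,1]$, all $J\subseteq S$ and all $v\in\CC^d$,
\begin{equation}\label{nsp}
\|v_J\|_1\le\sqrt{|J|/\lambda_{\min}}\,\|v\|_{\I}+(1-\alpha)\|v_{S^c}\|_1 .
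\end{equation}
\end{assumption}

This is a form of the robust null space property \cite{fr}.
Given the eigenvalue bound, it follows from the incoherence assumption of \cite{nf},
\begin{equation}\label{inc}
\|\I_{S^cS}\I_{SS}^{-1}\|_\infty\le1-\alpha .
\end{equation}
Indeed, $u=v_S+\I_{SS}^{-1}\I_{SS^c}v_{S^c}$ satisfies $\lambda_{\min}\|u\|_2^2\le\|v\|_\I^2$ and $\|v_S-u\|_1\le(1-\alpha)\|v_{S^c}\|_1$; compare \cite{vb}.
Assumption \ref{a4} also follows from the restricted eigenvalue condition
\begin{equation}\label{re}
\|v\|_2^2\le\|v\|_\I^2/\lambda_{\min}+\|v_{S^c}\|_1^2/(4k)\qquad\text{for all }v\in\R^d .
\end{equation}
Adding real and imaginary parts extends \eqref{re} to $\CC^d$.
It then gives \eqref{nsp} with $\alpha=1/2$ for every $J\subseteq\{1,\dots,d\}$ with $|J|\le k$.
We make no smoothness assumption on the Fisher information.

\subsection{Main Theorem}

Fix $\delta\in(0,1/2)$ and put
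\begin{gather*}
B=C_B\log(ek),\qquad\tau=\frac{c_\tau}{kB},\qquad\nu_*=\nu\,\one\{\nu>\tau\},\qquad\lambda_0=\sqrt{\frac{\log(d/\delta)}n},\qquad\varrho=\varepsilon\nu_*+\frac1n,\\
\lambda=C_\lambda(\lambda_0+\varepsilon\nu_*),\qquad\lambda'=C'\varrho,\qquad L=1+\min\{B,\,B^2k\lambda\}.
\end{gather*}
The constants $R$ and $C'$ are chosen large first, then $C_B$, $1/c_\tau$ and $C_\lambda$, and last the constant $C_0$ below.
All depend only on the constants in the assumptions.
In the proofs, generic constants $c,C$ do not depend on $C_B,c_\tau,C_\lambda$ or $C_0$.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and that
\begin{align}
n&\ge C_0\,k\log^6(ek)\log(dN/\delta),\label{size}\\
\theta_{\min}&\ge C_0L\left(\sqrt{\frac{\log(d/\delta)}n}+\sqrt k\,\varepsilon\nu_*\right).\label{signal}
\end{align}
Then, with probability at least $1-\delta$, a candidate satisfying \eqref{rule} exists, and every such candidate gives $\operatorname{sign}\hat\theta=\operatorname{sign}\theta^*$ and
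\begin{align*}
\|\hat\theta-\theta^*\|_2&\le C\sqrt{\frac{k\log(1/\delta)}n}+CL\sqrt k\,\varepsilon\nu_*,\\
\|\hat\theta-\theta^*\|_\infty&\le C\sqrt{\frac{\log(k/\delta)}n}+CL\sqrt k\,\varepsilon\nu_* .
\end{align*}
\end{theorem}

In the range of \cite{nf}, the product $k^{3/2}\lambda$ is small and so $L\le2$.
There, Theorem \ref{main} removes a factor $\sqrt k$ from the stochastic part of the signal condition and a factor $\sqrt{\log d}$ from that of the Euclidean error.
If $\varepsilon$ is a positive constant, smallness of $k^{3/2}\varepsilon\nu$ also gives $\nu_*=0$.
The error then tends to zero as $n$ grows with $\varepsilon$ and $\nu$ fixed.

The assumptions force $\|\theta^*\|_2\le C$ (Proposition \ref{p1}).
The strongest possible signal with $|S|=k$ is therefore $\theta_{\min}\asymp k^{-1/2}$.
At this signal, \eqref{size} already implies the stochastic part of \eqref{signal}, so a nearly linear sample size is sufficient.

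\subsection{Lower Bound}

\begin{theorem}\label{lower}
Let $k'=k-1\ge4$ be a power of $4$, let $d\ge k+15$, and let $0<\nu\le1$.
There is an absolute constant $c>0$ with the following property.
If
\[
0<\gamma\le c\min\left\{\frac1{\sqrt k},\ \sqrt{\frac{\log(d-k)}n}+\sqrt k\,\varepsilon\nu\,\one\Big\{\nu\ge\frac4{k'\log k'}\Big\}\right\},
\]
then every estimator fails to recover $\operatorname{sign}\theta^*$ with probability at least $1/4$ in some model with $|S|=k$ and $\theta_{\min}\ge\gamma$.
This model satisfies Assumption \ref{a3}.
It also satisfies Assumptions \ref{a1}, \ref{a2} and \ref{a4}, as well as \eqref{inc} and \eqref{re}, with absolute constants.
\end{theorem}

Thus \eqref{signal} is optimal up to the factor $L$, and the cutoff $\tau$ has the optimal order.
Taking $\gamma\asymp k^{-1/2}$ shows that $n\gtrsim k\log(d-k)$ is necessary even at the strongest order of signal.
The proof is in Appendix \ref{app lower}.

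\subsection{Computation}

Rule \eqref{rule} involves a search over supports.
In two cases it can be replaced by multi-stage reweighting, following Zhang \cite{zhang}.
Put $\bar\lambda=\lambda+\sqrt k\varrho$ and start from $T=\emptyset$.
Each stage computes a vector $\beta$ while penalizing only the coordinates in $T^c=\{1,\dots,d\}\setminus T$.
It then replaces $T$ by $\{t\ge1:|\beta_t|>\vartheta\}$.
After $\lfloor\log_2k\rfloor+2$ stages we return $\re\beta_T$, extended by zeros.

\begin{theorem}\label{comp}
Consider either of the following cases.
\begin{itemize}
\item[(a)] Incoherence \eqref{inc} holds and $B^2k\lambda\le c_0$ for a small constant $c_0$.
Each stage minimizes \eqref{wdre}, with weight $w_0$ and penalty $\lambda\|\beta_{T^c}\|_1$, over $\K\cap\R^{d+1}$.
Put $L'=1$.
\item[(b)] The restricted eigenvalue condition \eqref{re} holds.
Each stage averages polynomially many projected subgradient iterates on $\K$ for the field $F(\beta)+\bar\lambda\,\partial\|\beta_{T^c}\|_1$.
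Put $L'=B$.
\end{itemize}
Let $\vartheta=C_\vartheta L'\bar\lambda$, where $C_\vartheta$ is a large constant chosen before $C_0$.
Under the hypotheses of Theorem \ref{main} with $L'$ in place of $L$, the output has the correct signs and satisfies the two error bounds, with $L'$ in place of $L$, with probability at least $1-\delta$.
\end{theorem}

Both procedures take polynomial time when linear optimization over $\Theta$ does.
Case (a) needs no multipliers.
Its condition amounts to $n\gtrsim k^2\log^4(ek)\log(d/\delta)$ and $k\log^2(ek)\,\varepsilon\nu_*\lesssim1$, which are weaker than the conditions of \cite{nf}.
Case (b) works at the nearly linear sample size \eqref{size}.
The proof is in Appendix \ref{app comp}.

\section{Proof of Main Theorem}
\label{sec proof}

\subsection{Oracle Solution and Curvature}

Let $\beta^*=(\beta_0^*,\theta^*)$ with $e^{\beta_0^*}=C^*(1-\varepsilon_p)/(1-\varepsilon_q)$.
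Since $C^*=\E_{p^*}[w]/\E_{q^*}[e^{\theta^{*T}h}w]$, we have $|\beta_0^*|\le C$.
Put $\omega=w_0e^{\beta^{*T}\phi}$ and
\[
H=(1-\varepsilon_p)\E_{p^*}[w_0\phi\phi^T]=(1-\varepsilon_q)\E_{q^*}[\omega\phi\phi^T],\qquad H^\circ=(1-\varepsilon_p)\E_{p^*}[w\phi\phi^T].
\]
Let $F^*$ be $F$ with the outlier terms deleted.
If $\nu\le\tau$, no outlier belongs to $\X_0$.
Together with Assumption \ref{a3}, this gives
\begin{equation}\label{out}
\|F(\beta)-F^*(\beta)\|_\infty\le C\varepsilon\nu_*\qquad\text{for all }\beta\in\K .
\end{equation}

The next three propositions hold under Assumptions \ref{a1}--\ref{a4} and \eqref{size}.
They are proved in Appendices \ref{app1}--\ref{app3}.
The first says that the cutoff loses little information.

\begin{proposition}\label{p1}
We have $\|\theta^*\|_2\le C$.
For any sufficiently small constant $\eta>0$, if $C_B$ and $1/c_\tau$ are large, then $\|H-H^\circ\|_{\max}\le\eta/k$.
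Moreover, for $v\in\CC^{d+1}$ and $J\subseteq S$,
\begin{align}
\|v\|_1&\le C\sqrt k\|v\|_H+C\|v_{S^c}\|_1,\label{n1}\\
\|v_J\|_1&\le C\sqrt{|J|}\|v\|_H+(1-\alpha/2)\|v_{S^c}\|_1,\label{n2}\\
\|v_S\|_2&\le C\|v\|_H+C\|v_{S^c}\|_1.\label{n3}
\end{align}
Under \eqref{re}, inequality \eqref{n2} holds for all $J\subseteq\{1,\dots,d\}$ with $|J|\le k$.
\end{proposition}

The second provides a root on the true support that is accurate in every coordinate.
This is where the multipliers are needed.

\begin{proposition}\label{p2}
With probability at least $1-\delta/3$, there is $\tilde\beta\in\K$ supported on $\bar S$ such that $|(\tilde\beta-\beta^*)^T\phi(x_i)|\le1/100$ for all $x_i\in\X_0$, and
\begin{gather*}
\|F^*_{\bar S}(\tilde\beta)\|_\infty\le1/n,\qquad\|F^*(\tilde\beta)\|_\infty\le C\lambda_0,\\
\|\tilde\beta-\beta^*\|_H\le C\sqrt{k\log(1/\delta)/n},\qquad\|\tilde\beta_S-\theta_S^*\|_\infty\le C\sqrt{\log(k/\delta)/n}.
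\end{gather*}
If $n\ge Ck^2B^4$, the same holds with all multipliers replaced by $1$ and with $\tilde\beta$ real.
\end{proposition}

The third gives curvature on all of $\K$, although $\re\xi$ may be negative.
From now on we write $\Delta=\beta-\tilde\beta$ and $L(\Delta)=1+B\min\{1,\|\Delta\|_1\}$.

\begin{proposition}\label{p3}
On the event of Proposition \ref{p2}, outside a further event of probability at most $\delta/3$, every $\beta\in\K$ satisfies
\[
\langle F(\beta),\Delta\rangle\ge\frac{c\|\Delta\|_H^2}{L(\Delta)}-\frac\alpha4\lambda\|\Delta_{S^c}\|_1-C\sqrt k\varrho\|\Delta\|_H-\frac C{n^2}.
\]
This also holds with all multipliers replaced by $1$.
\end{proposition}

We work on these events.
For $0\le s\le k$, put $r_s=\sqrt s\lambda+\sqrt k\varrho$.

\begin{lemma}\label{err}
If $\beta\in\K$ satisfies
\begin{equation}\label{hyp}
\langle F(\beta),\Delta\rangle+\frac\alpha2\lambda\|\Delta_{S^c}\|_1\le Cr_s\|\Delta\|_H,
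\end{equation}
then $\|\Delta\|_H\le CLr_s$ and $\lambda\|\Delta_{S^c}\|_1\le CLr_s^2$.
\end{lemma}

\begin{proof}
Since $r_s\ge\sqrt k\varrho\ge1/n$, Proposition \ref{p3} gives
\[
c\|\Delta\|_H^2/L(\Delta)+\tfrac\alpha4\lambda\|\Delta_{S^c}\|_1\le Cr_s\|\Delta\|_H+Cr_s^2 .
\]
This proves both bounds with $L(\Delta)$ in place of $L$.
Now $L(\Delta)\le2B$ and $r_s\le2\sqrt k\lambda$, so \eqref{n1} yields $\|\Delta\|_1\le CBk\lambda$.
Hence $L(\Delta)\le CL$.
\end{proof}

\subsection{Zero and Non-zero Pattern Recovery}

By Proposition \ref{p2} and \eqref{out}, $\tilde\beta$ is a candidate.
By \eqref{signal}, $|\tilde\beta_t|\ge\theta_{\min}/2$ for $t\in S$, so $T(\tilde\beta)=S$.
Let $\beta$ be any candidate, and put
\[
J=S\setminus T(\beta),\qquad s=|J|,\qquad m_1=\|\tilde\beta_J\|_1=\|\Delta_J\|_1,\qquad m_2=\|\beta_{S^c}\|_1=\|\Delta_{S^c}\|_1 .
\]
We claim that $m_2\le m_1$ implies $T(\beta)=S$.

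If $m_2\le m_1$, then \eqref{n2} gives $m_2\le m_1\le C\sqrt s\|\Delta\|_H$.
The vector $\Delta$ is supported on $\{0\}\cup T(\beta)\cup J$, so the candidate constraints give
\[
\langle F(\beta),\Delta\rangle\le\lambda'\|\Delta\|_1+\lambda m_1 .
\]
By \eqref{n1} and $\varrho\le\lambda$, condition \eqref{hyp} holds.
Lemma \ref{err} now gives
\[
s\,\theta_{\min}/2\le m_1\le CL\sqrt s\,r_s\le CLs(\lambda+\sqrt k\varrho).
\]
Since $\sqrt k/n\le\lambda_0$, this contradicts \eqref{signal} unless $s=0$.
Then $m_2\le m_1=0$, and the claim follows.

Every candidate therefore has either $m_1<m_2$ or $m_1=m_2=0$, so $\tilde\beta$ satisfies \eqref{rule}.
Conversely, let $\hat\beta$ be any candidate satisfying \eqref{rule}.
Comparing it with $\tilde\beta$ gives $m_2\le m_1$, and thus $T(\hat\beta)=S$.

\subsection{Estimation Error}

For $\hat\beta$, the preceding argument applies Lemma \ref{err} with $s=0$.
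With \eqref{n3}, it yields
\[
\|\hat\beta_S-\tilde\beta_S\|_2\le CL\sqrt k\varrho\le CL\sqrt k\varepsilon\nu_*+Cn^{-1/2}.
\]
Proposition \ref{p2} and \eqref{n3} then give both error bounds, since taking real parts does not increase the error.
By \eqref{signal}, $\|\hat\theta-\theta^*\|_\infty<\theta_{\min}$, so the signs are correct.
This proves Theorem \ref{main}. \qed

\section{Conclusion}

Up to logarithmic factors, signed support recovery for an unbounded density ratio needs a sample size linear in the sparsity and a signal of order $\sqrt{\log d/n}+\sqrt k\varepsilon\nu_*$.
Outliers affect this threshold only when their weighted size is of order $1/(k\log k)$ or more.
We have not shown that the factor $L$ or the extra logarithms in \eqref{size} are necessary.
We also do not know whether the nearly linear sample size is attainable in polynomial time under incoherence alone.
Finally, our tuning uses a sparsity bound and, as in \cite{nf}, the model constants and $\varepsilon\nu$.

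\appendix

\section{Proof of Proposition \ref{p1}}
\label{app1}

Let $r=p^*/q^*$.
A weighted variance is at most the corresponding second moment, so
\[
\lambda_{\min}\|\theta^*\|_2^2\le\E_{p^*}[w\log^2r].
\]
Where $r\ge1$, we have $w\log^2r\le wr\le C$.
The remaining part equals $\E_{q^*}[wr\log^2r\,\one\{r<1\}]\le C$.
Thus $\|\theta^*\|_2\le C$.

Write $z^*=\theta^{*T}h$.
Apply Assumption \ref{a1} at $\theta^*\pm\rho e_t$, at a maximizer of $\theta^Th(x)$, and at $\theta^*-\rho(\theta-\theta^*)$ for a minimizer $\theta$.
This gives
\[
e^{z^*}w\|\phi\|_\infty^2\le D_{\max}\exp\big(-\rho\max\{\|h\|_\infty,\ \overline z-z^*,\ z^*-\underline z\}\big).
\]
If the first or second condition in \eqref{cut} fails, the left side is at most $D_{\max}e^{-\rho B/2}$.
If the fourth fails, it is at most $\tau$.
We integrate these two bounds under $q^*$.
If the first condition holds and the third fails, then $w\|\phi\|_\infty^2\le B\tau$, and we integrate under $p^*$.
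Altogether,
\[
\|H-H^\circ\|_{\max}\le C(e^{-\rho B/2}+B\tau)\le\eta/k .
\]

Next, $\|\bar h\|_\infty\le C$ and
\begin{equation}\label{center}
\|v\|_{H^\circ}^2=(1-\varepsilon_p)\big(\E_{p^*}[w]\,|v_0+\bar h^Tv_{1:d}|^2+\|v_{1:d}\|_\I^2\big).
\end{equation}
With \eqref{nsp}, this proves \eqref{n1} for $H^\circ$ in place of $H$.
Substitute that bound into $\|v\|_{H^\circ}\le\|v\|_H+\sqrt{\eta/k}\|v\|_1$.
For small $\eta$ we get
\[
\|v\|_{H^\circ}\le2\|v\|_H+C\sqrt{\eta/k}\,\|v_{S^c}\|_1 .
\]
This yields \eqref{n1}.
It also yields \eqref{n2} for each $J$ of size at most $k$ for which \eqref{nsp} holds.
When $v_{S^c}=0$, it gives \eqref{n3} by the eigenvalue bound.
The general case of \eqref{n3} follows from $\|e_t\|_H\le C$. \qed

\section{Proof of Proposition \ref{p2}}
\label{app2}

We use two Bernstein inequalities.
First, let a martingale in a Hilbert space start at zero, have increments of norm at most $a$, and have conditional second moments of the increments summing to at most $b^2$.
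Then its norm stays below $2b\sqrt t+2at$ at all times with probability at least $1-2e^{-t}$ \cite[Theorem 3.4]{pinelis}.
Second, let $Z_i$ be independent centred complex $s\times s$ matrices with $\|Z_i\|_2\le a$, and let $\sum\E Z_i\overline Z_i^T$ and $\sum\E\overline Z_i^TZ_i$ have norm at most $b^2$.
Then $\|\sum Z_i\|_2\le2b\sqrt t+2at$ with probability at least $1-2se^{-t}$ \cite[Theorem 1.6]{tropp}.

\subsection{Lemma}

Let $\X$ be a finite set, and let $a:\X\to\R^s$ satisfy $\|a(x)\|_2^2\le K$, where $K\ge s$.
Consider at most $N$ independent points $X_i\in\X$, and write $a_i=a(X_i)$.
Let $\omega_i$ be a function of $X_i$.
Suppose that, for deterministic numbers $\pi_i>0$,
\[
0\le\omega_i\le C\pi_i,\qquad\E[\omega_ia_ia_i^T]\preceq C\pi_iI,\qquad\pi_i\le1/n,\qquad\textstyle\sum_i\pi_i\le2 .
\]
Let each $g_i$ be either the exponential function or the constant $-1$, and let $A$ be a fixed real affine map.
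With independent multipliers $\xi_i$, define
\[
\Psi_i(u)=\omega_ig_i(a_i^Tu)a_i,\qquad M=A+\sum_i\xi_i\Psi_i,\qquad\UU=\{u\in\CC^s:\max_{x\in\X}|a(x)^Tu|\le\eta_0\},
\]
where $\eta_0\le1/100$ is a sufficiently small constant.

\begin{lemma}\label{root}
Suppose that $\E M(0)=0$, $\|\E\nabla M(0)-I\|_2\le1/8$ and $n\ge CK\log(Ns|\X|/\delta)$ for a large $C$.
Fix a unit vector $\gamma$.
With probability at least $1-\delta$, the map $M-\mathrm{id}$ is $\frac12$-Lipschitz on $\UU$, and $M$ has a unique root $\hat u\in\UU$, which satisfies
\[
|\gamma^T\hat u|\le C\sqrt{\log(1/\delta)/n},\qquad\|\hat u\|_2\le C\sqrt{s\log(1/\delta)/n}.
\]
If also $n\ge CK^2$, the same holds for $\xi_i\equiv1$, and $\hat u$ is real.
\end{lemma}

\begin{proof}
We replace expectations by observations one at a time and follow the root.
Put $\bar\Psi_i=\E\Psi_i$ and
\[
M_i=A+\sum_{j\le i}\xi_j\Psi_j+\sum_{j>i}\bar\Psi_j,\qquad\int f\,d\mu_i=\sum_{j\le i}\omega_jf(X_j)+\sum_{j>i}\E[\omega_jf(X_j)].
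\]
Starting from $u_0=0$, we construct roots $u_i$ of $M_i$.
Call $i$ \emph{good} if
\begin{equation}\label{good}
u_i\in\tfrac12\UU,\qquad\|\nabla M_i(0)-I\|_2\le\tfrac14,\qquad\int aa^Td\mu_i\preceq C_1I,
\end{equation}
where $C_1$ is a constant with $\int aa^Td\mu_0\preceq(C_1-1)I$.
The index $0$ is good.
After the first bad index, if any, we keep $u_i$ constant.

\textit{One step.}
Suppose that all indices before $i$ are good.
Let $\E_i$ denote expectation given the first $i-1$ points and multipliers.
On $\UU$ we have
\begin{gather*}
\|\nabla M_{i-1}(u)-\nabla M_{i-1}(0)\|_2\le4\eta_0C_1\le1/8,\\
\|\Psi_i\|_2\le C\pi_i\sqrt K,\qquad\|\nabla\Psi_i\|_2\le C\pi_iK,\qquad\|\bar\Psi_i\|_2+\|\nabla\bar\Psi_i\|_2\le C\pi_i .
\end{gather*}
The first and last bounds use the Cauchy--Schwarz inequality.
Put $G=M_{i-1}-\bar\Psi_i$.
For a small $c$, consider the maps
\[
G+z\Psi_i\quad\text{for }|z|\le\frac c{\pi_iK},\qquad\qquad G+z\bar\Psi_i\quad\text{for }|z|\le\frac c{\pi_i\sqrt K}.
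\]
Both radii exceed $3$.
Each map differs from the identity by a $\frac12$-Lipschitz map on the convex set $\UU$, and its value at $u_{i-1}$ has norm at most $\eta_0/(4\sqrt K)$.
The ball of radius $\eta_0/(2\sqrt K)$ around $u_{i-1}$ lies in $\UU$.
The contraction principle therefore gives roots $U(z)$ and $V(z)$ of the two maps, unique in $\UU$.
They are holomorphic in $z$, being uniform limits of holomorphic iterates.
Moreover $U(0)=V(0)$, $V(1)=u_{i-1}$, and
\begin{equation}\label{move}
\|U(z)-U(0)\|_2\le C\pi_i\sqrt K|z|,\qquad\|V(z)-V(0)\|_2\le C\pi_i|z|.
\end{equation}
Set $u_i=U(\xi_i)$.
The function $V$ and the matrix $Q=\nabla G(U(0))$ depend only on the past, and $\|Q^{-1}\|_2\le2$.

\textit{Conditional mean.}
We have $U'(0)=-Q^{-1}\Psi_i(U(0))$, so $\E_iU'(0)=V'(0)$.
By \eqref{mean}, $\E_iu_i=V(0)+V'(0)$.
Cauchy's estimates for $V$ on its disc, with \eqref{move}, give
\begin{equation}\label{drift}
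\|\E_iu_i-u_{i-1}\|_2=\|V(0)+V'(0)-V(1)\|_2\le C\pi_i^2\sqrt K .
\end{equation}
These drifts sum to at most $C\sqrt K/n\le n^{-1/2}$.

\textit{Conditional variance.}
Fix $|z|\le c/(\pi_iK)$.
Put $v=U(z)-U(0)$ and $\Gamma^2=\sup_b\E_i|b^Tv|^2$, the supremum being over complex unit vectors.
Taylor's formula gives $Qv=-z\Psi_i(U(z))-\mathrm{Rem}$, where
\[
|b^T\mathrm{Rem}|\le C\int|b^Ta|\,|a^Tv|^2d\mu_{i-1}.
\]
By the Cauchy--Schwarz inequality, \eqref{good} and \eqref{move},
\[
|b^T\mathrm{Rem}|^2\le C\pi_i^2K|z|^2\int|b^Ta|^2|a^Tv|^2d\mu_{i-1}.
\]
The measure $\mu_{i-1}$ depends only on the past, and $\E_i|a(x)^Tv|^2\le K\Gamma^2$ for each fixed $x$.
Hence $\E_i|b^T\mathrm{Rem}|^2\le C(\pi_iK|z|)^2\Gamma^2$.
Also
\[
\E_i|b^T\Psi_i(U(z))|^2\le C\E[\omega_i^2|b^Ta_i|^2]\le C\pi_i^2 .
\]
Thus $\Gamma^2\le C\pi_i^2|z|^2+C(\pi_iK|z|)^2\Gamma^2$.
After decreasing $c$ if necessary, we obtain
\begin{equation}\label{var}
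\Gamma\le C\pi_i|z| .
\end{equation}

\textit{Concentration.}
The martingale differences $u_i-\E_iu_i$ have norm at most $C\sqrt K/n$.
Since $\xi_i$ is independent of $X_i$ and $|\xi_i|=2$, \eqref{var} bounds their conditional variance in each unit direction by $C\pi_i^2$.
We have $\sum\pi_i^2\le2/n$.
So for $1\le t\le n/K$ and a fixed unit vector $b$, each of
\[
\max_i|b^Tu_i|\le C\sqrt{t/n},\qquad\max_i\|u_i\|_2\le C\sqrt{st/n}
\]
holds with probability at least $1-2e^{-t}$.
Apply the first bound to the direction of every nonzero $a(x)$, with $t=\log(8|\X|/\delta)$.
It shows that all $u_i$ lie in $\frac12\UU$, including the one at a first bad index.

The other two conditions in \eqref{good} hold for all $i$ with probability at least $1-\delta/4$.
This follows from the matrix inequality and a union bound, since the norms of the summands and the variance parameters are at most $CK/n$.
Hence no index is bad.
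At the last index, \eqref{good} gives the Lipschitz property as in the first step.
The two displayed bounds with $b=\gamma$ and $t=\log(8/\delta)$ finish the proof for the complex multipliers.

\textit{The case $\xi_i\equiv1$.}
Only \eqref{drift} changes.
By \eqref{var}, $\|\E_iU(z)-U(0)\|_2\le C\pi_i|z|$ on the disc of radius $c/(\pi_iK)$.
Cauchy's estimates give $\|\E_iU(1)-V(0)-V'(0)\|_2\le C\pi_i^2K$.
The total drift is then at most $CK/n\le n^{-1/2}$.
The root is real because it is unique and the equation is invariant under conjugation.
\end{proof}

\subsection{Proof of Proposition \ref{p2}}

We first reduce to a finite sample space.
Draw $N'=\lceil(dN/\delta)^8\rceil$ auxiliary points from each of $p^*$ and $q^*$, and draw the inliers from these lists with replacement.
An index is repeated with probability at most $N^2/N'$.
Given no repetition, the inliers have their original law.
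It therefore suffices to prove the assertion with failure probability $\delta/4$ in this experiment.

Each list gives an empirical version of $H$, through the two formulas that define $H$.
The summands have entries bounded by $CB$.
By Hoeffding's inequality, both versions are within $1/(2n)$ of $H$ entrywise, with probability at least $1-\delta/8$.
Condition on such lists.
The vector $b=\E F^*(\beta^*)$ is the difference of the zeroth columns of the two versions, so $\|b\|_\infty\le1/n$.
Let $\X$ consist of the auxiliary points and the outliers.

For $t\in S^c$, let $V=\bar S\cup\{t\}$ and $H_t=H_{VV}+e_te_t^T$.
For $\beta$ supported on $V$, put
\[
u=H_t^{1/2}(\beta-\beta^*)_V,\qquad a=\one_{\X_0}H_t^{-1/2}\phi_V,\qquad M(u)=H_t^{-1/2}\big(F_V^*(\beta)-b_V+\beta_te_t\big).
\]
By \eqref{n1}, $\|v\|_1\le C\sqrt k\|v\|_{H_t}$ for $v\in\CC^V$.
Hence $H_t$ is invertible, we may take $K=CkB^2$, and $\|\E\nabla M(0)-I\|_2\le Ck/n\le1/8$.
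For a target inlier take $\pi_i=1/n_q$, $\omega_i=\pi_i\omega(X_i)$ and $g_i=\exp$.
For a reference inlier take $\pi_i=1/n_p$, $\omega_i=\pi_iw_0(X_i)$ and $g_i=-1$.
The bounds on the two empirical versions of $H$ give $\E[\omega_ia_ia_i^T]\preceq C\pi_iI$.
By \eqref{size}, Lemma \ref{root} applies with any failure probability of order at least $\delta/d$.
It applies equally to the system on $V=\bar S$, with the terms $e_te_t^T$ and $\beta_te_t$ omitted.

Let $\tilde\beta$ be the root of the system on $\bar S$, so that $F_{\bar S}^*(\tilde\beta)=b_{\bar S}$.
Membership in $\UU$ gives the bound at the points $x_i$.
The lemma gives the bound on $\|\tilde\beta-\beta^*\|_H$.
By \eqref{n3}, $\|H_{\bar S\bar S}^{-1/2}e_j\|_2\le C$ for $j\in S$, so a union bound over $S$ gives the coordinatewise bound.
These applications concern the same root, by uniqueness.
Proposition \ref{p1} gives $\|\tilde\beta\|_1\le C\sqrt k$, so $\tilde\beta\in\K$ when $R$ is large.

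It remains to bound $\zeta=F_t^*(\tilde\beta)-b_t$ for $t\in S^c$.
Let $\beta^{(t)}$ be the root of the system on $\bar S\cup\{t\}$, and let $\gamma_t=H_t^{-1/2}e_t$.
Then $c\le1/(H_t)_{tt}\le\|\gamma_t\|_2^2\le1$.
The lemma and a union bound give $|\beta_t^{(t)}|\le C\lambda_0$ for all $t\in S^c$.

In the coordinates of this system, $\tilde\beta$ and $\beta^{(t)}$ are two points of $\UU$.
Let $y$ be their difference.
Their images under $M$ differ by $\zeta\gamma_t$.
The Lipschitz property gives
\[
|\zeta|\,\|\gamma_t\|_2\le\tfrac32\|y\|_2,\qquad\tfrac12\|y\|_2^2\le\langle\zeta\gamma_t,y\rangle\le|\zeta|\,|\beta_t^{(t)}| .
\]
Therefore $|\zeta|\le C|\beta_t^{(t)}|\le C\lambda_0$. \qed

\section{Proof of Proposition \ref{p3}}
\label{app3}

\subsection{Lemma}

The following lemma adapts the multiscale use of Maurey's sampling method in \cite{hr} to nonlinear functions with signed weights.

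\begin{lemma}\label{unif}
Let $(a_i,f_i,\sigma_i)$, $i\le n'$, be independent copies of $(a,f,\sigma)$.
Here $a\in[-1,1]^{d+1}$, and $f:\CC\to[0,\infty)$ is $1$-Lipschitz with $f(0)=0$.
The variable $\sigma\in[-3,3]$ is independent of $(a,f)$ and has mean $3/4$.
Let $0<\zeta\le1/2$, $A>0$ and
\[
n'\ge\zeta^{-1}\big(\log^2(1/\zeta)\log d+\log(1/\delta)\big).
\]
With probability at least $1-\delta$, all $v\in\CC^{d+1}$ with $\|v\|_1\le A$ satisfy
\[
\frac1{n'}\sum_i\sigma_if_i(a_i^Tv)^2\ge\frac18\E f(a^Tv)^2-C\zeta A^2 .
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $f(A\,\cdot)/A$, we may take $A=1$.
Let $\kappa$ be a small absolute constant and $y_j=(1+\kappa)^{-j}$.
Let $j_*$ be the first index with $y_{j_*}^2\le\zeta$.
For $0\le j\le j_*$, let $\mathcal N_j$ be the set of averages of $\lceil C\log(1/\zeta)/y_j^2\rceil$ vectors from $\{0,\pm2e_t,\pm2\mathrm ie_t:0\le t\le d\}$.
Then $y_j^2\log|\mathcal N_j|\le C\log(1/\zeta)\log d$.

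Each $v$ with $\|v\|_1\le1$ is a convex combination of these vectors.
Sampling from the combination gives a random $v_j\in\mathcal N_j$.
By Hoeffding's inequality, for each fixed $a$, the event $|a^T(v-v_j)|>\kappa y_j$ has probability at most $\zeta/(2j_*+2)$.
Averaging over $a$, we find a choice of the $v_j$ such that $|a^T(v-v_j)|\le\kappa y_j$ for all $j$, outside a set whose empirical and population probabilities sum to at most $\zeta$.

Write $f_v=f(a^Tv)\in[0,1]$ and
\[
g=\sum_{j=0}^{j_*}(y_j^2-y_{j+1}^2)\one\{f(a^Tv_j)>y_j\}\in[0,1].
\]
Off the exceptional set, the $j$th indicator lies between $\one\{f_v>(1+\kappa)y_j\}$ and $\one\{f_v>(1-\kappa)y_j\}$.
Summing the telescoping series gives
\[
(1+\kappa)^{-4}f_v^2-\zeta\le g\le(1-\kappa)^{-2}f_v^2 .
\]
For small $\kappa$, it follows that $|f_v^2-g|\le g/12+C\zeta$ there, and so $\sigma f_v^2\ge(\sigma-\frac14)g-C\zeta$.

Let $E$ be an event determined by $(a,f)$.
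The variable $(\sigma-\frac14)\one_E$ has mean $P(E)/2$ and second moment at most $CP(E)$.
By Bernstein's inequality, its empirical mean is at least $P(E)/4-Ct/n'$ with probability at least $1-e^{-t}$.
Apply this to all events $\{f(a^Tv')>y_j\}$ with $v'\in\mathcal N_j$, taking $t_j=\log((j_*+1)|\mathcal N_j|/\delta)$.
Since $j_*\le C\log(1/\zeta)$, we have $\sum_j(y_j^2-y_{j+1}^2)t_j\le C\zeta n'$.
Thus, simultaneously for all $v$,
\[
\frac1{n'}\sum_i\sigma_if_i(a_i^Tv)^2\ge\frac14\E g-C\zeta\ge\frac18\E f_v^2-C\zeta .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{p3}}

For $x\in\X_0$, let
\[
\mathcal R_x=\{z\in\CC:\ \underline z(x)-R-1\le\re z+\beta^{*T}\phi(x)\le\overline z(x)+R+1,\ |\im z|\le1/50\}.
\]
This rectangle contains $0$, and $\Delta^T\phi(x_i)\in\mathcal R_{x_i}$ whenever $\beta\in\K$ and $x_i\in\X_0$.
On $\mathcal R_x$ we have $|z|\le CB$ and $\omega(x)\max\{1,e^{\re z}\}\|\phi(x)\|_\infty^2\le C$.

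The function $\chi(t)=\int_0^1e^{st}ds$ satisfies $0\le\chi'\le\chi$ and
\[
\frac1{1+|t|}\le\chi(t)\le\frac{2\max\{1,e^t\}}{1+|t|}.
\]
Put $f_x(z)=|z|\sqrt{\omega(x)\chi(\re z)}$ on $\mathcal R_x$.
Extend it to $\CC$ by $f_x(z)=f_x(\Pi z)+\sqrt{\omega(x)}\,|z-\Pi z|$, where $\Pi$ is the projection onto $\mathcal R_x$.
For $x\notin\X_0$, put $f_x=0$.
On the rectangle,
\[
|\nabla f_x|^2\le(1+|z|)^2\omega(x)\chi(\re z)\le CB/\|\phi(x)\|_\infty^2 .
\]
So $f_x$ is $C\sqrt B/\|\phi(x)\|_\infty$-Lipschitz on $\CC$.
Also $f_x(z)^2\ge\omega(x)|z|^2/(1+|\Pi z|)$ and $|\Pi z|\le\min\{CB,|z|\}$.
Hence
\begin{equation}\label{pop}
\E_{q^*}f_X(v^T\phi(X))^2\ge c\|v\|_H^2/L(v)\qquad\text{for all }v\in\CC^{d+1}.
\end{equation}

For a target inlier $x_i\in\X_0$, write $z=\Delta^T\phi(x_i)$ and $\tilde z=(\tilde\beta-\beta^*)^T\phi(x_i)$.
Its contribution to $n_q\langle F^*(\beta)-F^*(\tilde\beta),\Delta\rangle$ is
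\[
\omega(x_i)|z|^2\int_0^1e^{s\re z}\re\big(\xi_ie^{\tilde z+\mathrm is\im z}\big)ds\ \ge\ (\re\xi_i-\tfrac14)f_{x_i}(z)^2,
\]
because $|\tilde z|+|\im z|\le3/100$.
The reference terms cancel.
Note that the functions $f_x$ do not depend on $\tilde\beta$.

Apply Lemma \ref{unif} to the target inliers, with
\[
a=\frac{\phi}{\|\phi\|_\infty},\qquad f(z)=\frac{f_X(\|\phi\|_\infty z)}{C\sqrt B},\qquad\sigma=\re\xi-\frac14,\qquad\zeta=\frac{\lambda_0}{B\sqrt k}.
\]
Take a union bound over the $O(\log n)$ dyadic values of $A$ between $1/n$ and $4R\sqrt k$.
To check the sample size, put $\varkappa=\lambda_0^{-2}$.
Then $\zeta^{-1}=B\sqrt{k\varkappa}\le\varkappa$ and $\log n\le\log\varkappa+\log(d/\delta)$.
It is therefore enough that $\varkappa\ge CkB^2\log^4\varkappa$, which follows from \eqref{size}.
With \eqref{pop}, we obtain
\[
\langle F^*(\beta)-F^*(\tilde\beta),\Delta\rangle\ge\frac{c\|\Delta\|_H^2}{L(\Delta)}-\frac{C\lambda_0}{\sqrt k}\|\Delta\|_1^2-\frac C{n^2}.
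\]

By \eqref{n1} and $\|\Delta\|_1\le2R\sqrt k$, the middle term has size at most $C\sqrt k\lambda_0\|\Delta\|_H^2+C\lambda_0\|\Delta_{S^c}\|_1$.
Its first part is absorbed by the leading term, because $B\sqrt k\lambda_0$ is small.
Finally, Proposition \ref{p2} and \eqref{out} give
\[
|\langle F(\beta)-F^*(\beta)+F^*(\tilde\beta),\Delta\rangle|\le C\varrho\|\Delta\|_1+C\lambda_0\|\Delta_{S^c}\|_1 .
\]
Apply \eqref{n1} again, and choose $C_\lambda$ so that $C(\lambda_0+\varrho)\le\alpha\lambda/4$.
The argument is unchanged for $\xi\equiv1$. \qed

\section{Proof of Theorem \ref{lower}}
\label{app lower}

We construct models in which $h$ and $w$ take finitely many values.
To obtain positive densities on $\R^m$, spread each atom over a separate cell of a partition, using a fixed density on that cell.
Each dataset is presented in random order.
As in \cite{nf}, we take the numbers of outliers to be integers.

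In both constructions,
\[
\Theta=\{\theta:|\theta^Th(x)|\le\|h(x)\|_\infty\text{ for all }x\}.
\]
This set is symmetric and convex and contains the unit $\ell_1$ ball.
It is compact because the features will be linearly independent.
All true parameters will satisfy $|\theta^{*T}h|\le1/2$, so Assumption \ref{a2} holds with $\rho=1/3$.
We will also have $\I\succeq cI$ and $\I_{S^cS}=0$, which give Assumption \ref{a4}, \eqref{inc} and \eqref{re}.

Write $k'=4^j$, and let $\mathsf H=(\one\one^T-2I_4)^{\otimes j}$, a Hadamard matrix.
Let $\sigma=(1,1,-1,-1)^T\otimes\one\in\R^{k'}$.
Then $\one^T\sigma=0$, $\mathsf H\one=\sqrt{k'}\one$ and $\mathsf H\sigma=-\sqrt{k'}\sigma$.
Let $Z$ be a uniformly chosen row of $\mathsf H$ multiplied by a random sign.
Thus $\E Z=0$, $\E ZZ^T=I$ and $|\one^TZ|=|\sigma^TZ|=\sqrt{k'}$.
It suffices to treat the two terms of the bound separately.

\textit{The sampling term.}
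Take $w=1$ and no outliers.
Under $p^*$, let $h$ consist of $Z$ followed by independent random signs.
For $k\le t\le d$, put
\[
\theta^{(t)}=\gamma(e_1+\dots+e_{k'}+e_t),\qquad q^{(t)}\propto e^{-\theta^{(t)T}h}p^* .
\]
Then $\I=I$ and $|\theta^{(t)T}h|\le\gamma(\sqrt{k'}+1)\le1/2$, and Assumption \ref{a1} holds.
Each $q^{(t)}$ is within Kullback--Leibler divergence $\gamma^2/2$ of the law obtained by omitting $e_t$.
By Fano's inequality, the average error probability is at least
\[
1-\frac{n\gamma^2/2+\log2}{\log(d-k+1)}\ge\frac12\qquad\text{when }n\gamma^2\le\tfrac12\log(d-k+1).
\]

\textit{The contamination term.}
Suppose that $\nu\ge4/(k'\log k')$ and $\gamma\le c\min\{k^{-1/2},\sqrt k\varepsilon\nu\}$.
Put
\[
b=\max\{1,2/(k'\nu)\},\qquad\pi_0=1/(k'\nu b)\le1/2 .
\]
Under $q^*$ there are two regions.
The main region has probability $1-\pi_0$, weight $w=1$ and $h_{1:k}=(Z,\one^TZ/\sqrt{k'})$.
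The low-weight region has probability $\pi_0$, weight $w=\nu/b$ and $h_{1:k}=\pm b(\one,0)$ with a random sign.
The other features are independent random signs.

On the low-weight region, $w\|\phi\|_\infty=\nu$ and $e^{\overline z}w\|\phi\|_\infty^2\le e^b\nu b$.
The last quantity is at most $e$ if $b=1$.
Otherwise $b\le\frac12\log k'$, and it is at most $2/\sqrt{k'}$.
Moreover $\E_{q^*}[wh]=0$, and for $y\in\R^d$,
\[
\E_{q^*}[w(y^Th)^2]=(1-\pi_0)\Big\|y_{1:k'}+\frac{y_k\one}{\sqrt{k'}}\Big\|_2^2+\frac{(\one^Ty_{1:k'})^2}{k'}+\E_{q^*}[w]\,\|y_{k+1:d}\|_2^2\ge c\|y\|_2^2 .
\]

Define
\[
\theta^\pm=2\gamma(\sigma,0,0)\pm\gamma(-\one/\sqrt{k'},1,0),\qquad p^\pm\propto e^{\theta^{\pm T}h}q^* .
\]
Both parameters have support $\{1,\dots,k\}$ and $\theta_{\min}\ge\gamma$, and their $k$th signs differ.
The value of $|\theta^{\pm T}h|$ is $2\gamma\sqrt{k'}$ on the main region and $\gamma b\sqrt{k'}$ on the other.
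Both are at most $1/2$; when $b>1$, this uses $\gamma\le c\sqrt k\nu$.
Hence $p^\pm/q^*\in[1/e,e]$, so Assumption \ref{a1} holds and $\I\succeq cI$.
Independence of the remaining signs gives $\I_{S^cS}=0$.
By symmetry, $p^+$ and $p^-$ have the same normalizer and agree on the main region.
Their total variation distance is at most
\[
C\pi_0\gamma b\sqrt{k'}=C\gamma/(\sqrt{k'}\nu)\le\varepsilon/2 .
\]

Put $o=\varepsilon n_p$ reference outliers in the low-weight region, and use no target outliers.
Let the number $O$ of outliers with positive sign be uniform on $\{0,\dots,o\}$, and let their other features be independent random signs.
Couple the inliers under $p^+$ and $p^-$ so that the points in the main region coincide and the counts $N^\pm$ of positive signs in the other region satisfy $\E|N^+-N^-|\le n_p\varepsilon/2$.
Given the main-region points, the law of the data depends on the hypothesis only through $N^\pm+O$.
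Shifting $O$ by one changes its law by $1/(o+1)$ in total variation.
The two data distributions are thus within distance $1/2$, and any estimator errs with probability at least $1/4$ under one of them. \qed

\section{Proof of Theorem \ref{comp}}
\label{app comp}

Consider a stage with $s=|T\triangle S|\le k$.
In case (a), suppose inductively that $T\subseteq S$.
By \eqref{n2}, every $\beta$ satisfies
\begin{equation}\label{pen}
\|\beta_{T^c}\|_1-\|\tilde\beta_{T^c}\|_1\ge\|\Delta_{S^c}\|_1-\|\Delta_{T\triangle S}\|_1\ge\frac\alpha2\|\Delta_{S^c}\|_1-C\sqrt s\|\Delta\|_H .
\end{equation}
Put $\bar r_s=\sqrt s\bar\lambda+\sqrt k\varrho$.
We first show that the output of the stage satisfies
\begin{equation}\label{stage}
\|\Delta\|_H\le CL'\bar r_s,\qquad\|\Delta_{S^c}\|_1\le CL'\bar r_s^2/\bar\lambda .
\end{equation}

\textit{Case (a).}
Here $n\ge Ck^2B^4$, so Propositions \ref{p2} and \ref{p3} apply with multipliers $1$.
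The field $F$ is then the gradient of the loss, and $L\le2$.
The first-order optimality condition and \eqref{pen} give \eqref{hyp}.
Lemma \ref{err} proves the first bound in \eqref{stage}.

We show that $\beta_{S^c}=0$.
By Lemma \ref{err}, Proposition \ref{p2} and \eqref{n1}, the vector $v=\beta-\beta^*$ satisfies $\|v\|_H\le C\sqrt k\lambda$ and $\|v\|_1\le Ck\lambda\le1/B$.
In particular, $\beta$ is an interior point of $\K\cap\R^{d+1}$ when $R$ is large.
By Hoeffding's inequality, with probability at least $1-\delta/3$,
\[
\|F^*(\beta^*)\|_\infty+\|\nabla F^*(\beta^*)-H\|_{\max}\le C\lambda_0 .
\]
This event does not depend on $T$.
Since $|v^T\phi|\le1$ on $\X_0$, Taylor's formula and \eqref{out} give
\begin{align*}
\|F(\beta)-H^\circ v\|_\infty&\le C(\lambda_0+\varrho)+(C\lambda_0+\eta/k)\|v\|_1+CB\big(\|v\|_H^2+\lambda_0\|v\|_1^2\big)\\
&\le C(C_\lambda^{-1}+\eta+c_0)\lambda .
\end{align*}
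Define $y$ by $y_{S^c}=\beta_{S^c}$, $y_S=-\I_{SS}^{-1}\I_{SS^c}y_{S^c}$ and $y_0=-\bar h^Ty_{1:d}$.
By \eqref{center}, $(H^\circ y)_{\bar S}=0$, so $y^TH^\circ v=y^TH^\circ y\ge0$.
By \eqref{inc}, $\|y_S\|_1\le(1-\alpha)\|\beta_{S^c}\|_1$ and $\|y\|_1\le C\|\beta_{S^c}\|_1$.
The directional derivative of the objective along $-y$ is therefore at most
\[
\big(C(C_\lambda^{-1}+\eta+c_0)-\alpha\big)\lambda\|\beta_{S^c}\|_1 .
\]
With our choice of constants, this is negative unless $\beta_{S^c}=0$.
This proves \eqref{stage} and maintains $T\subseteq S$ at the next stage.

\textit{Case (b).}
We use the standard regret bound \cite{zink}.
On a convex set of diameter at most $D$, take $n'$ projected steps along vectors $-g^j$ of norm at most $G$, with step size $D/(G\sqrt{n'})$.
Then the average of $\langle g^j,\beta^j-\tilde\beta\rangle$ is at most $DG/\sqrt{n'}$.
Here we may take $D=C\sqrt k$ and $G=C\sqrt d$, because $\|F\|_\infty\le C$ on $\K$ and $\bar\lambda\le\theta_{\min}\le C$.
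Thus $n'=\lceil Ckdn^4\rceil$ steps make the average of
\[
\langle F(\beta^j),\Delta^j\rangle+\bar\lambda\big(\|\beta^j_{T^c}\|_1-\|\tilde\beta_{T^c}\|_1\big),\qquad\Delta^j=\beta^j-\tilde\beta,
\]
at most $n^{-2}$.
By Proposition \ref{p3}, \eqref{pen} and Young's inequality, each of these terms is at least
\[
c\|\Delta^j\|_H^2/B+\tfrac\alpha4\bar\lambda\|\Delta^j_{S^c}\|_1-CB\bar r_s^2 .
\]
This lower bound is convex in $\Delta^j$, so Jensen's inequality gives \eqref{stage} for the averaged iterate.

\textit{Progress of the stages.}
Let $T'$ be the next set.
The signal condition gives $|\tilde\beta_t|\ge2\vartheta$ on $S$, so $|\Delta_t|\ge\vartheta$ on $T'\triangle S$.
Choose $J\subseteq T'\triangle S$ of size $s'=\min\{k,|T'\triangle S|\}$.
Inequality \eqref{n2} applies to $J$ in both cases.
Since $\bar r_s\le(\sqrt s+1)\bar\lambda$, \eqref{stage} gives
\[
s'\vartheta\le\|\Delta_J\|_1\le CL'\bar\lambda\big(\sqrt{s'(s+1)}+s+1\big).
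\]
For large $C_\vartheta$, this forces $s'\le(s+1)/4<k$.
As $s'$ is an integer, we conclude that $|T'\triangle S|=s'\le s/2$.
Hence $T=S$ both before and after the last stage.
For that stage, \eqref{stage} with $s=0$ and \eqref{n3} give $\|\Delta_S\|_2\le CL'\sqrt k\varrho$.
The error bounds and the signs follow as in Section \ref{sec proof}. \qed

\end{document}
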